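\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{prop}{\sc Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}

\title{The W-estimator under covariate shift:\\
corrected variance, short proof and no super-efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The W-estimator of a target mean reweights $n$ labeled source observations so
that they are closest in Wasserstein distance to $m$ unlabeled target
observations. The main theorem of Lang, Zhang and Liu (2026) asserts that, when
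$m=O(n)$, it has the same normal limit as the mean of a fully labeled target
sample. We show that this statement is false, and we give a short elementary
proof of the corrected theorem under a subset of the original assumptions.
The correct variance has a second term, proportional to $m/n$. The original
conclusion holds exactly when $m/n\to0$ or the target problem is noiseless,
and the reported super-efficiency does not occur. Our proof reduces the problem
to the mass of a single Voronoi cell. It needs no martingale limit theorem,
compact support, continuity of densities or bound on the density ratio.
\end{abstract}

\section{Introduction}

Under covariate shift, a source and a target population have different
covariate laws but one common law for the response given the covariates
\citep{Shimodaira2000}. A basic task is to estimate a target mean
$\theta=\e_1\{g(X,Y)\}$ from $n$ labeled source observations and $m$ unlabeled
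target observations. One solution needs no tuning: let each target point borrow
the value of $g$ from its nearest source point, and average \citep{Loog2012}.
The resulting weights minimize a Wasserstein distance \citep{Reygner2022}.
\citet{Lang2026}, henceforth LZL, call this average $\hat\theta$ the
W-estimator. Their main result, Theorem~2, asserts under regularity conditions
that
\begin{equation}\label{claim}
\sqrt m(\hat\theta-\theta)\dto\mathcal N(0,\sigma^2),
\qquad \sigma^2=\var_1\{g(X,Y)\},
\end{equation}
whenever $m\to\infty$ and $m=O(n)$. From this they conclude that $\hat\theta$
can beat the semiparametric efficiency bound.

Earlier work on the distribution of such estimators follows three routes.
\emph{The first route conditions on all covariates.} For treatment effects,
\citet{Abadie2006} obtained in this way a central limit theorem with a random
normalizer, which involves the number of times each unit is matched. They also
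found the limit of its mean for a scalar covariate. Starting from that theorem,
\citet{Chen2026} proved that the normalizer converges and computed its limit,
for any dimension and any fixed number of matches. They assume compact support,
continuous densities and a bounded density ratio.
\emph{The second route uses a martingale representation} \citep{Abadie2012}.
\citet{Abadie2016} combined it with a series of lemmas on order statistics to
obtain explicit variances for matching on a scalar score, again with a bounded
density ratio. LZL also use a martingale argument.
\emph{The third route conditions on the source sample.} \citet{Portier2024}
split the error into a target part and a source part, proved a conditional
central limit theorem for the former, and bounded the latter. Error bounds on
unbounded supports, with a square-integrable density ratio, are given by
\citet{Viel2026}.

We complete the third route by finding the limit law of the source part.
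Statement \eqref{claim} cannot be proved in the generality claimed, because it
is false there. What we prove is its correction, with no added hypothesis.
There are three contributions.

\begin{itemize}[leftmargin=*]
\item \textbf{The correct limit under the original assumptions}.
If $m/n\to\lambda<\infty$, the limiting variance is
\[
\sigma^2+\tfrac32\lambda\,\e_0\bigl[r^2(X)\var\{g(X,Y)\mid X\}\bigr],
\]
where $r$ is the density ratio. For regular densities this formula is known
from the matching literature \citep{Abadie2006,Abadie2016}. Those results do
not cover the assumptions of LZL, which allow discontinuous densities and an
unbounded $r$.

\item \textbf{A short proof}.
The assumptions force the covariate to be scalar. The mass of one Voronoi cell
can then be compared with one beta variable, and a truncation finishes the
argument. We use no moments of match counts, no joint law of two cells, no
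martingale limit theorem and no earlier theorem on matching.

\item \textbf{The exact range of the original claim}.
Statement \eqref{claim} holds if and only if $m/n\to0$ or $g(X,Y)$ is a function
of $X$ under the target law. It already fails for uniform covariates and
coin-flip responses. The limiting variance is never below the efficiency bound.
\end{itemize}

Section~\ref{sec:main} states the limit theorem and its consequences.
Section~\ref{sec:example} gives the counterexample, and
Section~\ref{sec:discussion} comments on the method and its scope.
Complete proofs are in the supplementary material that follows the references.

\section{The W-estimator and its limit under covariate shift}\label{sec:main}

Let $F_0$ and $F_1$ be the source and target laws of $(X,Y)$ on
$\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R$. We use the same
symbols for the marginal laws of $X$ and their distribution functions, and write
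$\e_k$ and $\var_k$ for moments under $F_k$. The data are i.i.d.\ pairs
$(X_i,Y_i)$, $1\le i\le n$, from $F_0$ and, independently, i.i.d.\ covariates
$\tilde X_j$, $1\le j\le m$, from $F_1$.

\begin{assumption}\label{a1}
The source covariate has a Lebesgue density $f_0$, and
$dF_1(x,y)=r(x)\,dF_0(x,y)$ for some function $r$.
\end{assumption}

\subsection{Closed form of the estimator}

The W-estimator is $\hat\theta=\sum_i\hat p_i\,g(X_i,Y_i)$. Here the probability
vector $\hat p$ minimizes the 2-Wasserstein distance between
$\sum_ip_i\delta_{X_i}$ and $m^{-1}\sum_j\delta_{\tilde X_j}$.
We recall why it has a closed form (\citealp{Reygner2022}; Theorem~1 of LZL).
A coupling $(\pi_{ij})$ has column sums $1/m$, so
\[
\sum_{i,j}\pi_{ij}\|X_i-\tilde X_j\|^2\ge\frac1m\sum_j\min_i\|X_i-\tilde X_j\|^2 .
\]
Equality holds exactly when every column $j$ is carried by the source points
nearest to $\tilde X_j$. Such a coupling is feasible because the row sums $p_i$
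are free, and it is almost surely unique because ties have probability zero.

Let $V_i=\{x:\|x-X_i\|<\|x-X_l\|\text{ for all }l\ne i\}$ be the Voronoi cell of
$X_i$. Almost surely these cells partition $\mathbb R^d$ up to a null set. Thus
\[
\hat\theta=\frac1m\sum_{j=1}^m\hat g(\tilde X_j),
\qquad\text{where }\hat g(x)=g(X_i,Y_i)\text{ for }x\in V_i .
\]
Given the source data, this is an average of i.i.d.\ variables with mean
\[
\bar\theta=\frac1n\sum_{i=1}^nW_i\,g(X_i,Y_i),\qquad W_i=nF_1(V_i).
\]
The weights $W_i$ depend on $n$, and $\e W_i=1$ by symmetry.

\subsection{Asymptotic normality}

Put $g_k(x)=\e\{g^k(x,Y)\mid X=x\}$, $v=g_2-g_1^2$ and
$R_n=\min_i\|X_i-\tilde X_1\|$.

\begin{assumption}\label{a2}
$|g|\le M_1$, and $g_1$ and $g_2$ are Lipschitz on $\mathcal X$ with constant $M_2$.
\end{assumption}

\begin{assumption}\label{a3}
(i) $\e R_n^2=o(n^{-1})$. (ii) $\e W_1^2=O(1)$.
\end{assumption}

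These are parts of Assumptions~2 and~3 of LZL. They state smoothness as a bound
on gradients. We read it in the usual way, as holding on a convex set
$\mathcal X$ that contains the supports, so that it gives the Lipschitz bound.
They state Assumption~3(i) and (ii) as
\begin{align*}
n\,\e\bigl[\|X_1-\tilde X_1\|^2\{G_{\tilde X_1}(\|X_1-\tilde X_1\|)\}^{n-1}\bigr]&=o(n^{-1}),\\
n\,\e\bigl[\{G_{\tilde X_1,\tilde X_2}(\|X_1-\tilde X_1\|,\|X_1-\tilde X_2\|)\}^{n-1}\bigr]&=O(n^{-1}),
\end{align*}
where $G_x(t)=\pr(\|X_1-x\|\ge t)$ and
$G_{x,x'}(t,t')=\pr(\|X_1-x\|\ge t,\|X_1-x'\|\ge t')$.
Given $X_1,\tilde X_1,\tilde X_2$, the two powers are the probabilities of
$\{\tilde X_1\in V_1\}$ and $\{\tilde X_1,\tilde X_2\in V_1\}$. The left sides
therefore equal $\e R_n^2$ and $n^{-1}\e W_1^2$. In the same notation their
Assumption~3(iii) reads
\begin{equation}\label{a3iii}
n\,\e\bigl\{\|X_1-\tilde X_1\|\,I(\tilde X_1,\tilde X_2\in V_1)\bigr\}=o(n^{-1}).
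\end{equation}
We do not need \eqref{a3iii}, their conditions on $g_4$ and on second
derivatives, or $m=O(n)$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $m\to\infty$ as $n\to\infty$.
Then $\tau^2=\frac32\e_0\{r^2(X)v(X)\}$ is finite, and
\[
\bigl(\sqrt m(\hat\theta-\bar\theta),\ \sqrt n(\bar\theta-\theta)\bigr)
\dto\mathcal N\bigl(0,\mathrm{diag}(\sigma^2,\tau^2)\bigr).
\]
In particular, if $m/n\to\lambda\in[0,\infty)$, then
$\sqrt m(\hat\theta-\theta)\dto\mathcal N(0,\sigma^2+\lambda\tau^2)$.
\end{theorem}

So \eqref{claim} is true when $\theta$ is replaced by the random center
$\bar\theta$. What it omits is the fluctuation of $\bar\theta$, which is caused
by noise in the source responses. The main ingredient of the proof is the
following lemma about one cell.

\begin{lemma}\label{lem:cell}
Under Assumptions~\ref{a1} and~\ref{a3}, we have $d=1$ and
$\e_0\{r^2(X)\}<\infty$. Moreover, $W_1^2$ is uniformly integrable over $n$, and
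for every bounded measurable $h$,
\[
\e\{W_1^2h(X_1)\}\to\tfrac32\,\e_0\{r^2(X)h(X)\}.
\]
\end{lemma}

The constant $3/2$ is well known. \citet{Devroye2017} obtained the limiting
second moment of the cell at almost every fixed center when $F_1=F_0$ has an
arbitrary density, and \citet{Chen2026} treated two continuous densities.
The uniform integrability is what lets us average over the center when $r$ is
unbounded.

\begin{corollary}\label{cor:iff}
In the setting of Theorem~\ref{thm}, suppose that $m=O(n)$. Then \eqref{claim}
holds if and only if $m/n\to0$ or $\e_1\{v(X)\}=0$.
\end{corollary}

\subsection{Efficiency and interval estimation}

Let $N=n+m$ and suppose that $n/N\to\eta\in(0,1)$. The efficiency bound against
which LZL compare $\hat\theta$ is
\[
\sigma^2_{\rm eff}=\frac{\var_1\{g_1(X)\}}{1-\eta}+\frac{\e_0\{r^2(X)v(X)\}}{\eta}.
\]
They also propose the interval $\hat\theta\pm z\hat\sigma/\sqrt m$, where $z>0$
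is a normal quantile and $\hat\sigma^2=\sum_i\hat p_ig^2(X_i,Y_i)-\hat\theta^2$.

\begin{corollary}\label{cor:eff}
In the setting of Theorem~\ref{thm}, let $n/N\to\eta\in(0,1)$ and
$\lambda=(1-\eta)/\eta$.
(i) $\sqrt N(\hat\theta-\theta)$ has a centered normal limit with variance
\[
\sigma^2_{\rm eff}+\frac{\e_1\{v(X)\}}{1-\eta}+\frac{\e_0\{r^2(X)v(X)\}}{2\eta}.
\]
(ii) If $\sigma>0$, the coverage of the interval tends to
$2\Phi\{z\sigma(\sigma^2+\lambda\tau^2)^{-1/2}\}-1$, where $\Phi$ is the standard
normal distribution function.
\end{corollary}

Whenever $\e_1\{v(X)\}>0$, the estimator is thus strictly inefficient and the
interval covers less often than its nominal level.

\section{A counterexample}\label{sec:example}

The covariate design that LZL offer to illustrate their assumptions already
refutes \eqref{claim}.

\begin{prop}\label{prop}
Under both $F_0$ and $F_1$, let $X$ be uniform on $[0,1]$ and let $Y$ be uniform
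on $\{-1,1\}$ and independent of $X$. Take $g(x,y)=y$ and $m=n$. Then all
hypotheses of Theorem~2 of LZL hold, with $\theta=0$ and $\sigma^2=1$, but
$\sqrt m\,\hat\theta\dto\mathcal N(0,5/2)$.
\end{prop}

The discrepancy can be seen without any limit theorem. Two target points share
their nearest source point with probability $n^{-1}\e W_1^2\ge n^{-1}$. In that
case they receive the same sign, and otherwise they receive independent signs.
Hence
\begin{equation}\label{second}
\e(m\hat\theta^2)=1+(m-1)\,n^{-1}\e W_1^2\ge2-n^{-1}.
\end{equation}
In this example the nominal 95\% interval has limiting coverage
$2\Phi(1.96/\sqrt{2.5})-1\approx0.78$.

The simulation that LZL report in support of \eqref{claim} has two covariates,
so by Lemma~\ref{lem:cell} it lies outside their assumptions. Its noise variance
is $0.01$, against a reported $\sigma^2$ of $0.4101$. This may explain why a term
proportional to the noise variance was not visible.

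\section{Discussion}\label{sec:discussion}

The proof is short for two reasons. Conditioning on the source sample, as in
\citet{Portier2024}, removes $m$ and the match counts from the difficult part.
Truncating the weights then does two jobs: it makes the summands uniformly
small, and it gives their conditional variance bounded differences. Only the law
of one cell remains to be studied. The tools themselves are classical. Uniform
spacings \citep{Pyke1965} were used for closely related estimators by
\citet{Lewbel2007} and \citet{Abadie2016}, and the Efron--Stein inequality is
standard for nearest neighbor sums \citep{Biau2015}.

Proposition~\ref{prop} also contradicts Theorem~3 of LZL on the enhanced
estimator. With equal halves and a fitted regression function equal to zero, that
estimator is the average of two independent W-estimators, so its limit in the
example is again $\mathcal N(0,5/2)$. We have not treated their missing data
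estimator. Nor have we treated bias-corrected matching for $d\ge2$, which
Assumption~\ref{a3} excludes and for which we refer to \citet{Chen2026}. Finally,
our objection concerns the statement \eqref{claim}. We have not examined the
supplement in which LZL give their argument.

\begin{thebibliography}{99}\small

\bibitem[Abadie and Imbens(2006)]{Abadie2006}
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching
estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

\bibitem[Abadie and Imbens(2012)]{Abadie2012}
Abadie, A. and Imbens, G. W. (2012). A martingale representation for matching
estimators. \emph{J. Amer. Statist. Assoc.} 107, 833--843.

\bibitem[Abadie and Imbens(2016)]{Abadie2016}
Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score
(with supplement). \emph{Econometrica} 84, 781--807.

\bibitem[Biau and Devroye(2015)]{Biau2015}
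Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}.
Springer.

\bibitem[Chen and Han(2026)]{Chen2026}
Chen, S. and Han, F. (2026). Limit theorems of matching estimators with a fixed
number of matches. arXiv:2411.05758, version of May 2026.

\bibitem[Devroye et al.(2017)]{Devroye2017}
Devroye, L., Gy\"orfi, L., Lugosi, G. and Walk, H. (2017). On the measure of
Voronoi cells. \emph{J. Appl. Probab.} 54, 394--408.

\bibitem[Efron and Stein(1981)]{Efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Ann. Statist.} 9, 586--596.

\bibitem[Lang et al.(2026)]{Lang2026}
Lang, J., Zhang, Q. and Liu, Y. (2026). Minimum Wasserstein distance estimator
under covariate shift: closed-form, super-efficiency and irregularity.
arXiv:2601.07282.

\bibitem[Lewbel and Schennach(2007)]{Lewbel2007}
Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for
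inverse density weighted expectations. \emph{J. Econometrics} 136, 189--211.

\bibitem[Loog(2012)]{Loog2012}
Loog, M. (2012). Nearest neighbor-based importance weighting. \emph{IEEE
International Workshop on Machine Learning for Signal Processing}.
arXiv:2102.02291.

\bibitem[Portier et al.(2024)]{Portier2024}
Portier, F., Truquet, L. and Yamane, I. (2024). Nearest neighbor sampling for
covariate shift adaptation. arXiv:2312.09969.

\bibitem[Pyke(1965)]{Pyke1965}
Pyke, R. (1965). Spacings. \emph{J. Roy. Statist. Soc. Ser. B} 27, 395--449.

\bibitem[Reygner and Touboul(2022)]{Reygner2022}
Reygner, J. and Touboul, A. (2022). Reweighting samples under covariate shift
using a Wasserstein distance criterion. \emph{Electron. J. Stat.} 16.
arXiv:2010.09267.

\bibitem[Shimodaira(2000)]{Shimodaira2000}
Shimodaira, H. (2000). Improving predictive inference under covariate shift by
weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90,
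227--244.

\bibitem[Steele(1986)]{Steele1986}
Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.} 14, 753--758.

\bibitem[Viel(2026)]{Viel2026}
Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate
shift transfer. arXiv:2605.16027.

\end{thebibliography}

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Besides Lebesgue's differentiation theorem and basic probability, we use only the
Efron--Stein inequality \citep{Efron1981,Steele1986}. It states that if $T$ is a
square-integrable function of $n$ independent variables, and $T^{(i)}$ is its
value after the $i$th variable is replaced by an independent copy, then
$\var(T)\le\frac12\sum_i\e(T-T^{(i)})^2$.

\subsection{Proof of Lemma~\ref{lem:cell}}\label{s:cell}

\emph{Step 1: the dimension.}
Suppose that $d\ge2$, and put $\kappa(x)=\sup_{t>0}t^{-2}\pr(\|X_1-x\|\le t)$.
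At a Lebesgue point of $f_0$ the probability is $O(t^d)$ as $t\to0$, so
$\kappa(\tilde X_1)<\infty$ almost surely. A union bound gives, for every $n$,
\[
\pr(nR_n^2\le\delta)\le\e\min\{1,\delta\kappa(\tilde X_1)\}.
\]
The right side is below $1/2$ for some $\delta>0$. Then $n\e R_n^2\ge\delta/2$
for all $n$, contrary to Assumption~\ref{a3}(i). Hence $d=1$.

\medskip\noindent\emph{Step 2: one beta variable.}
Let $n\ge3$ and $U_i=F_0(X_i)$. The numbers $(U_i-U_1)\bmod1$, $2\le i\le n$, are
i.i.d.\ uniform and independent of $X_1$. Call the smallest $B$ and the largest
$1-A$, and put $Z=n(A+B)$. As a sum of two of $n$ uniform spacings, $A+B$ has the
$\mathrm{Beta}(2,n-2)$ law. Therefore
\begin{equation}\label{Z}
\e Z^k\le(k+1)!\quad(k=1,2,\dots),\qquad Z\dto\Gamma,
\end{equation}
where $\Gamma$ has density $te^{-t}$ on $(0,\infty)$ and $\e\Gamma^2=6$.

Let $X^-$ and $X^+$ be the source points immediately to the left and right of
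$X_1$. If $X^-$ exists then $A=U_1-F_0(X^-)$, and otherwise $A\ge U_1$. If $X^+$
exists then $B=F_0(X^+)-U_1$, and otherwise $B\ge1-U_1$. In all cases,
\begin{equation}\label{incl}
U_1-A\le F_0(x)\le U_1+B\qquad\text{for }x\in V_1 .
\end{equation}

\medskip\noindent\emph{Step 3: the limit law.}
Take the source samples from one infinite sequence. Almost surely
$F_0'(X_1)=f_0(X_1)\in(0,\infty)$ and $F_1'(X_1)=r(X_1)f_0(X_1)$. In particular,
$F_0$ has mass arbitrarily near $X_1$ on both sides, so $X^\pm$ eventually exist
and tend to $X_1$. The endpoints of $V_1$ are $(X_1+X^\pm)/2$. Hence, almost surely,
\[
\frac{W_1}{Z}=\frac{F_1(V_1)}{F_0(X^+)-F_0(X^-)}
=\frac{\{r(X_1)f_0(X_1)+o(1)\}(X^+-X^-)/2}{\{f_0(X_1)+o(1)\}(X^+-X^-)}
\to\frac{r(X_1)}2 .
\]
Since $Z$ is independent of $X_1$, \eqref{Z} and Slutsky's lemma give
\begin{equation}\label{law}
W_1^2h(X_1)\dto\tfrac14\Gamma^2r^2(X_1)h(X_1),
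\end{equation}
with $\Gamma$ independent of $X_1$. Taking $h=1$, Fatou's lemma and
Assumption~\ref{a3}(ii) show that $\e_0\{r^2(X)\}<\infty$.

\medskip\noindent\emph{Step 4: uniform integrability.}
Fix $c>0$, and let $F_0^{-1}$ be the quantile function. Define
$\rho(u)=\{r(F_0^{-1}(u))-c\}_+$ on $(0,1)$ and $\rho=0$ elsewhere. By
\eqref{incl} and the substitution $x=F_0^{-1}(u)$,
\[
W_1=n\int_{V_1}r\,dF_0\le cZ+H,\qquad H=n\int_{-A}^{B}\rho(U_1+s)\,ds .
\]
The Cauchy--Schwarz inequality gives $H^2\le nZ\int_{-A}^B\rho^2(U_1+s)\,ds$.
Integrating first over $U_1$, which is independent of $(A,B)$, we get
$\e H^2\le\e Z^2\int\rho^2\le6\,\e_0\{r(X)-c\}_+^2$.
Also $\e Z^4\le120$ and $\pr(W_1>b)\le1/b$. Consequently
\[
\e\{W_1^2I(W_1>b)\}\le2c^2(120/b)^{1/2}+12\,\e_0\{r(X)-c\}_+^2 .
\]
The right side does not depend on $n$, and it vanishes as $b\to\infty$ and then
$c\to\infty$. Thus $W_1^2$ is uniformly integrable, and we may take expectations
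in \eqref{law}. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{s:thm}

We shall apply the following textbook form of the central limit theorem twice.

\begin{lemma}\label{lem:clt}
Given a $\sigma$-field $\mathcal G_n$, let the finitely many variables $\xi_{nl}$
be independent and centered, with $|\xi_{nl}|\le\delta_n$ for constants
$\delta_n\to0$. If $s_n^2=\sum_l\e(\xi_{nl}^2\mid\mathcal G_n)$ tends in
probability to a constant $s^2$, then
$\e\{\exp(\ii t\sum_l\xi_{nl})\mid\mathcal G_n\}\to e^{-t^2s^2/2}$ in $L^1$ for
every real $t$.
\end{lemma}

\begin{proof}
Let $a_l=\e(\xi_{nl}^2\mid\mathcal G_n)\le\delta_n^2$. Comparing both terms with
$1-t^2a_l/2$ gives
\[
\bigl|\e(e^{\ii t\xi_{nl}}\mid\mathcal G_n)-e^{-t^2a_l/2}\bigr|
\le(|t|^3\delta_n+t^4\delta_n^2)\,a_l .
\]
Both terms have modulus at most one, so their products over $l$ differ by at most
$(|t|^3\delta_n+t^4\delta_n^2)s_n^2=o_p(1)$. Bounded convergence completes the proof.
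\end{proof}

\noindent\emph{Step 1: the bias.}
For $k=1,2$, put $\theta_k=\e_1\{g^k(X,Y)\}=\int g_k\,dF_1$,
$\bar\theta_k=n^{-1}\sum_iW_ig^k(X_i,Y_i)$ and
$\epsilon_{ik}=g^k(X_i,Y_i)-g_k(X_i)$. Then
\[
\bar\theta_k-\theta_k=\frac1n\sum_iW_i\epsilon_{ik}
+\sum_i\int_{V_i}\{g_k(X_i)-g_k(x)\}\,dF_1(x).
\]
The last sum has absolute mean at most $M_2\e R_n=o(n^{-1/2})$. Given
$X_1,\dots,X_n$, the variables $\epsilon_{1k},\dots,\epsilon_{nk}$ are independent
and centered, so the first term has second moment at most $M_1^{2k}\e W_1^2/n$.
Hence $\bar\theta_k\to\theta_k$ in probability, and
\[
T_n:=\sqrt n(\bar\theta-\theta)=n^{-1/2}\sum_iW_i\epsilon_{i1}+o_p(1).
\]

\medskip\noindent\emph{Step 2: the source part.}
Let $b=n^{1/5}$ and $\xi_{ni}=n^{-1/2}\min(W_i,b)\epsilon_{i1}$, so that
$|\xi_{ni}|\le2M_1n^{-3/10}$. Given $X_1,\dots,X_n$, the variance of
$\sum_i\xi_{ni}$ is
\[
s_n^2=\frac1n\sum_i\min(W_i,b)^2\,v(X_i).
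\]
Both $\e(n^{-1/2}\sum_iW_i\epsilon_{i1}-\sum_i\xi_{ni})^2$ and
$|\e s_n^2-\e\{W_1^2v(X_1)\}|$ are at most $M_1^2\e\{W_1^2I(W_1>b)\}$.
Lemma~\ref{lem:cell} therefore gives $T_n=\sum_i\xi_{ni}+o_p(1)$ and
$\e s_n^2\to\tau^2<\infty$.

On the line, moving one source point changes only its own cell and the cells of
its old and new neighbors. This affects at most five terms of $s_n^2$, each of
which lies in $[0,M_1^2b^2/n]$. By the Efron--Stein inequality,
\[
\var(s_n^2)\le\frac n2\Bigl(\frac{5M_1^2b^2}{n}\Bigr)^2=O(n^{-1/5}).
\]
So $s_n^2\to\tau^2$ in probability. Lemma~\ref{lem:clt}, applied given
$X_1,\dots,X_n$, yields $T_n\dto\mathcal N(0,\tau^2)$.

\medskip\noindent\emph{Step 3: the target part.}
Let $\mathcal F_n$ be generated by the source data. Given $\mathcal F_n$,
\[
S_n:=\sqrt m(\hat\theta-\bar\theta)=\sum_jm^{-1/2}\{\hat g(\tilde X_j)-\bar\theta\}
\]
is a sum of independent centered terms bounded by $2M_1m^{-1/2}$. Its conditional
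variance is $\bar\theta_2-\bar\theta_1^2$, which tends to $\sigma^2$ in
probability by Step~1. Since $T_n$ is $\mathcal F_n$-measurable,
Lemma~\ref{lem:clt} and Step~2 give
\[
\e\,e^{\ii uS_n+\ii tT_n}
=\e\bigl\{e^{\ii tT_n}\,\e(e^{\ii uS_n}\mid\mathcal F_n)\bigr\}
\to e^{-u^2\sigma^2/2-t^2\tau^2/2}.
\]
This is the joint limit. The last assertion of the theorem follows from
$\sqrt m(\hat\theta-\theta)=S_n+(m/n)^{1/2}T_n$. \qed

\subsection{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:eff}}

If $m=O(n)$, every subsequence has a further subsequence along which $m/n$ tends
to a finite $\lambda$. Along it the limit law is
$\mathcal N(0,\sigma^2+\lambda\tau^2)$. Hence \eqref{claim} holds if and only if
$\lambda\tau^2=0$ for every such $\lambda$, that is, $m/n\to0$ or $\tau^2=0$.
Both $\tau^2=0$ and $\e_1\{v(X)\}=0$ mean that $rv=0$ almost everywhere under
$F_0$. This proves Corollary~\ref{cor:iff}.

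In Corollary~\ref{cor:eff}(i), the limiting variance is
$\sigma^2/(1-\eta)+\tau^2/\eta$ by Theorem~\ref{thm}. Substituting
$\sigma^2=\var_1\{g_1(X)\}+\e_1\{v(X)\}$ gives the formula. For (ii), given
$\mathcal F_n$, the sum $\sum_i\hat p_ig^2(X_i,Y_i)$ has mean $\bar\theta_2$ and
variance at most $M_1^4/m$. Thus $\hat\sigma^2\to\sigma^2$ in probability, and
Slutsky's lemma applies. \qed

\subsection{Proof of Proposition~\ref{prop}}

Here $r=1$, $|g|=1$, $g_1=0$ and $g_2=g_4=1$, so Assumptions~1 and~2 of LZL hold.
For $0\le t\le1$ we have $\pr(R_n>t)\le(1-t)^n$, and so $\e R_n^2=O(n^{-2})$.
Step~2 of Section~\ref{s:cell} uses only that $d=1$ and that $F_0$ is continuous.
By \eqref{incl} we have $W_1\le Z$, so by \eqref{Z} every moment of $W_1$ is
bounded in $n$. This gives Assumption~3(ii). The interval $V_1\cap[0,1]$ has
length $W_1/n$, so the left side of \eqref{a3iii} is at most
$n\,\e(W_1/n)^3=O(n^{-2})$. All hypotheses of LZL are thus satisfied.
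Theorem~\ref{thm} applies with $\lambda=\sigma^2=1$ and $\tau^2=3/2$. \qed

\medskip
The failure of \eqref{claim} in this example can also be checked without
Theorem~\ref{thm}. Write $\sqrt m\,\hat\theta=n^{-1/2}\sum_iK_iY_i$ with
$K_i=m\hat p_i$. The signs are independent of the counts, so
\[
\e(\sqrt m\,\hat\theta)^4\le3\,\e\Bigl(\frac1n\sum_iK_i^2\Bigr)^2\le3\,\e K_1^4 .
\]
Given the source data, $K_1$ is binomial with mean $W_1$, and hence
$\e K_1^4\le\e(W_1+7W_1^2+6W_1^3+W_1^4)=O(1)$. Thus $m\hat\theta^2$ is uniformly
integrable. Statement \eqref{claim} would then force $\e(m\hat\theta^2)\to1$,
which contradicts \eqref{second}.

\end{document}
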